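# Minty Vector Variational Inequality and Efficiency for Nonconvex Tame Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The vector Minty variational principle has been obtained under generalized convexity of the objective. We show that it holds locally without this assumption, apart from a thin set of values. Let the objective be locally Lipschitz with values in $\mathbb R^l$, and let the data be semialgebraic, or definable in an o-minimal structure. Then the values of the Minty solutions which are not locally weakly efficient form a set of dimension at most $l-2$. The same holds for strong solutions and local Henig proper efficiency. For $l\ge2$ the bound is sharp, and it fails for $C^\infty$ objectives.

A global version is proved for definable $C^1$ problems on compact convex sets, assuming that Stampacchia solutions are Minty solutions for the problem and its subproblems. It has no exceptional values if $l=2$, or if these Minty solutions are strict.

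## 1. Introduction

Let $f$ be a differentiable real function on a neighbourhood of a convex set $K\subseteq\mathbb R^n$. If $x^*\in K$ satisfies

$$MVI(f',K)\qquad\qquad \langle f'(y),y-x^*\rangle\ge0,\quad\forall y\in K,$$

then integration along segments shows that $x^*$ minimizes $f$ over $K$. This is the Minty variational principle. It asks for no convexity of $f$.

Giannessi [11] introduced a vector Minty inequality and related it, for convex $f:\mathbb R^n\to\mathbb R^l$, to the problem

$$VP(f,K)\qquad\qquad v\text{-}\min\nolimits_C f(x),\quad x\in K,$$

where $C$ is the ordering cone. Crespi, Ginchev and Rocca [4] showed by an example that a solution of this inequality need not be weakly efficient. They recovered a principle free of convexity by passing to a stronger, convexified inequality. That inequality is equivalent to a linear scalarization, so it only detects minimizers of weighted sums.

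For the original inequality, convexity was relaxed to pseudoconvexity by Yang, Yang and Teo [18]. Nonsmooth, general cone and set-valued versions are given in [1, 6, 7], again under generalized convexity; see also [5]. In [6] it is shown that quasiconvexity is not enough.

We ask what Giannessi's inequality implies when no generalized convexity is assumed. For locally Lipschitz objectives and tame data, the answer is that *every Minty solution is locally weakly efficient, unless its value lies in an exceptional set of dimension at most $l-2$*. This is one less than the usual dimension of an efficient frontier. The exceptional set is empty for one criterion and finite for two.

Integration along rays cannot prove this, because the complement of $-\operatorname{int}C$ is not convex. Instead we use an $(l-1)$-parameter family of solutions at once. From each nearby feasible point, some member of the family is seen in a direction in which no criterion increases to first order. Following these directions leads to the family.

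Tame Sard theorems [2, 13] bound the size of the set of critical values, and generic optimality results [9] concern perturbed problems. Here the problem is fixed and the conclusion is optimality. The corresponding statement for Stampacchia solutions is false.

Sec. 2 contains the local principle and examples showing that it is sharp. Sec. 3 deals with proper efficiency. In Sec. 4 a nonlinear scalarization gives global results for tame $C^1$ problems on compact sets. There, generalized convexity is replaced by the assumption that the conclusion of Minty's lemma holds for the problem and its subproblems.

## 2. Vector Variational Inequalities and Local Efficiency

Throughout, $K\subseteq\mathbb R^n$ is nonempty and convex. The cone $C\subseteq\mathbb R^l$ is closed, convex and pointed, with nonempty interior and positive polar $C^*$. Unless stated otherwise, $f$ is locally Lipschitz on an open set containing $K$ and has directional derivatives

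$$f'(y;v)=\lim_{t\downarrow0}\frac{f(y+tv)-f(y)}t .$$

The map $f'(y;\cdot)$ inherits any Lipschitz constant of $f$ near $y$.

**Definition 1.** *A point $x\in K$ is a Minty solution when*

$$MVVI(f',K)\qquad\qquad f'(y;x-y)\notin\operatorname{int}C,\quad\forall y\in K.$$

*It is a strong Minty solution when this holds with $C\setminus\{0\}$ in place of $\operatorname{int}C$. It is a strict Minty solution when $f'(y;x-y)\notin C$ for all $y\in K\setminus\{x\}$. A solution is called local when the condition is required only for $y\in K$ near $x$. Finally, $x$ is a Stampacchia solution when*

$$VVI(f',K)\qquad\qquad f'(x;y-x)\notin-\operatorname{int}C,\quad\forall y\in K.$$

For differentiable $f$, the first two notions are the weak and strong Minty solutions of [4, Definition 5].

A point $x\in K$ is *weakly efficient* when $f(y)-f(x)\notin-\operatorname{int}C$ for all $y\in K$. It is *locally weakly efficient* when this holds for $y\in K$ near $x$.

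Given $e\in\operatorname{int}C$, let $\pi:\mathbb R^l\to\mathbb R^{l-1}$ be a linear surjection with kernel $\mathbb Re$, and put $G=\pi\circ f$.

**Definition 2.** *A Minty sheet is a $C^1$ map $\varphi$ from an open ball $V\subseteq\mathbb R^{l-1}$ into $K$ such that:*

i) *$\gamma:=f\circ\varphi$ is $C^1$ and $G(\varphi(u))=u$ for all $u\in V$;*

ii) *for some $r>0$, every $x\in\varphi(V)$ satisfies the Minty condition at all $y\in K$ with $|y-x|<r$.*

*The sheet is strong when* ii) *holds for the strong Minty condition. It is regular at $x^*=\varphi(u^*)$ when*

$$\lim_{y\to x^*}G'\big(y;\varphi'(u^*)a\big)=a,\quad\forall a\in\mathbb R^{l-1}.\tag{1}$$

By the Lipschitz property, the limit in (1) is uniform for $|a|\le1$. If $f$ is $C^1$, every sheet is regular at each of its points. For $l=1$ a sheet is a single local Minty solution.

The next result needs no tameness.

**Theorem 1.** *Let $\varphi$ be a Minty sheet which is regular at $x^*$. Then*

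$$f(y)\in\gamma(G(y))+\mathbb R_+e\quad\text{for all }y\in K\text{ near }x^*,\tag{2}$$

*and $x^*$ is locally weakly efficient.*

*Proof.* After translations, $x^*=0$, $f(0)=0$ and $u^*=0$. Put $J=\varphi'(0)$. Let $L\ge1$ be a Lipschitz constant of $G$ near $0$, and put $\varepsilon=1/(8L)$.

Choose an open ball $W$ about $0$, of radius less than $r/2$, on which $G$ is $L$-Lipschitz and $|G'(y;Ja)-a|\le\varepsilon|a|$ for all $a$. Choose a closed ball $B_\delta\subseteq V$ about $0$ such that $\|\varphi'-J\|\le\varepsilon$ on $B_\delta$ and $N:=\varphi(B_\delta)\subseteq W$. Every point of $N$ then satisfies the Minty condition on $K\cap W$. Fix $R\in(0,\delta/(4L)]$ smaller than the radius of $W$, and write $\rho(y)=\operatorname{dist}(y,N)$.

*Step 1. A direction towards the sheet.* Let $y\in K$ satisfy $|y|\le R$ and $\rho:=\rho(y)>0$. Let $\varphi(p)$ be a point of $N$ nearest to $y$. Since $\rho\le|y|$, we have $|p|=|G(\varphi(p))|\le2L|y|$. Hence $p+a\in B_\delta$ whenever $|a|\le2L\rho$.

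For such $a$ put $v(a)=\varphi(p+a)-y$. Then $|v(a)-Ja|\le\rho+\varepsilon|a|$, so

$$|a-G'(y;v(a))|\le\varepsilon|a|+L(\rho+\varepsilon|a|)\le L\rho+\tfrac14|a|\le2L\rho .$$

By Brouwer's theorem, $a\mapsto a-G'(y;v(a))$ has a fixed point $a$ with $|a|\le2L\rho$. For $v=v(a)$ this means $f'(y;v)\in\mathbb Re$. The Minty condition for $\varphi(p+a)$ excludes positive multiples of $e$. Thus

$$f'(y;v)\in-\mathbb R_+e.\tag{3}$$

*Step 2. This direction reduces the distance.* For $t\in[0,1]$,

$$
\begin{aligned}
y+tv-\varphi(p+ta)={}&(1-t)\big(y-\varphi(p)\big)+t\big[\varphi(p+a)-\varphi(p)-Ja\big]\\
&-\big[\varphi(p+ta)-\varphi(p)-tJa\big].
\end{aligned}
$$

Therefore

$$\rho(y+tv)\le(1-t)\rho+2\varepsilon t|a|\le(1-t/2)\rho .$$

Also $|v|\le M\rho$, where $M=1+2L(\|J\|+1)$. So the function $\beta(y)=|y|+4M\rho(y)$ satisfies

$$\beta(y+tv)\le\beta(y)-tM\rho(y).\tag{4}$$

*Step 3. Proof of* (2). Let $y_0\in K$ with $\beta(y_0)<R$. Put

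$$X=\{y\in\operatorname{conv}(N\cup\{y_0\}):\beta(y)\le R\},\qquad d(y)=\operatorname{dist}\big(f(y)-f(y_0),-\mathbb R_+e\big).$$

The set $X$ is a compact subset of $K$. For $\kappa>0$ let $y_\kappa$ minimize $d+\kappa\beta$ over $X$.

Suppose $y_\kappa\notin N$, and take $v$ from Step 1. By (4), $y_\kappa+tv\in X$. By (3), $d(y_\kappa+tv)\le d(y_\kappa)+o(t)$. Together with (4), this contradicts minimality.

Hence $y_\kappa\in N$, and comparison with $y_0$ gives $d(y_\kappa)\le\kappa R$. Letting $\kappa\to0$, we find $u\in B_\delta$ with $f(y_0)\in\gamma(u)+\mathbb R_+e$. Applying $\pi$ gives $u=G(y_0)$.

*Step 4. Local weak efficiency.* For $|u|<\delta$ and every $a$, the Minty condition gives

$$\gamma'(u)a=\lim_{t\downarrow0}t^{-1}f'\big(\varphi(u);\varphi(u+ta)-\varphi(u)\big)\notin\operatorname{int}C.\tag{5}$$

Suppose that $f(y_0)\in-\operatorname{int}C$ for some $y_0$ as in Step 3. Then $\gamma(u)\in-\operatorname{int}C$ for $u=G(y_0)$, and $|u|<\delta$. Since $\pi\circ\gamma$ is the identity, $\gamma$ is the sum of a linear map and a scalar function times $e$. The scalar mean value theorem therefore gives $\gamma(u)=\gamma'(\theta u)u$ for some $\theta\in(0,1)$. This contradicts (5), applied at $\theta u$ with $a=-u$. ■

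To find sheets we use tameness. Fix an o-minimal structure on the real field. *Definable* (or *tame*) refers to this structure, and the reader may take it to mean semialgebraic. We use the following standard facts [8].

- Sets described by first-order formulas in definable data are definable. Definable locally Lipschitz maps have directional derivatives.
- A definable set is a finite union of definable $C^1$ manifolds. Its dimension is the largest of their dimensions, with $\dim\emptyset=-\infty$. Definable maps do not increase dimension, and finite-to-one definable maps preserve it.
- A definable family of nonempty sets has a definable selection. A definable map on an open set is $C^1$ on a dense open subset.

We also need the projection formula of Bolte, Daniilidis, Lewis and Shiota [2, Proposition 4 and Lemma 8]. Here $\partial$ is the Clarke subdifferential.

**Proposition 1.** [2] *Let $h$ be a definable locally Lipschitz real function on an open set, and let $N$ be a definable, relatively compact subset of that set. Then $N$ has a finite partition into definable $C^1$ manifolds $S$ such that $h|_S$ is $C^1$ and*

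$$\langle\xi,\tau\rangle=(h|_S)'(x)\tau,\qquad\forall x\in S,\ \xi\in\partial h(x),\ \tau\in T_xS.$$

**Lemma 1.** *Let $f$, $K$ and $C$ be definable. Let $X$ be a definable set of local (strong) Minty solutions with $\dim f(X)\ge l-1$. Then, for a suitable $e\in\operatorname{int}C$, there is a (strong) Minty sheet with values in $X$ which is regular at one of its points.*

*Proof.* The set $f(X)$ contains a $C^1$ hypersurface. Choose $e\in\operatorname{int}C$ transversal to it at some point. Then $G(X)$ has nonempty interior.

For $u\in G(X)$, select definably a point $\varphi(u)\in X$ with $G(\varphi(u))=u$, and a radius $r(u)>0$ within which $\varphi(u)$ satisfies the (strong) Minty condition. On a small ball $V$, the maps $\varphi$ and $f\circ\varphi$ are $C^1$, $r$ is bounded away from zero, and $N=\varphi(V)$ is relatively compact in the domain of $f$. This gives a sheet.

Since $G$ is a locally Lipschitz left inverse of $\varphi$, the map $\varphi$ is a $C^1$ embedding. Apply Proposition 1 to $N$ and each component $G_i$. The pieces of dimension $l-1$ are open in $N$ and have dense union. So some point $x^*=\varphi(u^*)$ lies in such a piece for every $i$. With $J=\varphi'(u^*)$ we get

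$$\langle\xi,Ja\rangle=a_i,\qquad\forall\xi\in\partial G_i(x^*),\ a\in\mathbb R^{l-1}.$$

Now $G_i'(y;Ja)=\langle\xi,Ja\rangle$ for some $\xi\in\partial G_i(y)$, and $\partial G_i$ is upper semicontinuous [3, Sec. 2.1]. This proves (1). ■

We can now state the main result.

**Theorem 2.** *Let $f$ be locally Lipschitz, and let $f$, $K$ and $C$ be definable. Let $X$ be the set of local Minty solutions which are not locally weakly efficient. Then*

$$\dim f(X)\le l-2.$$

*Proof.* The set $X$ is definable. If $\dim f(X)\ge l-1$, Lemma 1 and Theorem 1 produce a locally weakly efficient point in $X$, which is impossible. ■

**Corollary 1.** *Let $f$ be real analytic near $K$, and let $K$ and $C$ be semialgebraic. Then $f(X)$ lies in a countable union of manifolds of dimension at most $l-2$. It is finite if $l=2$ and $K$ is compact.*

*Proof.* Cover $K$ by countably many open balls whose closures lie in the domain of $f$. Finitely many suffice if $K$ is compact. On each ball, $f$ is definable in the o-minimal structure of globally subanalytic sets. The notions involved are local, so Theorem 2 can be applied on the intersection of $K$ with each ball. ■

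*Remark 1.* Take $C=\mathbb R^2_+$, $K=\mathbb R^2$ and $f(p,z)=(p,-p-z^2)$. Every point $(p,0)$ is a Stampacchia solution, and none is locally weakly efficient. So Theorem 2 has no Stampacchia counterpart.

We now show that Theorem 2 is sharp for every $l\ge2$ and every cone $C$. The four examples share one construction.

Choose $\lambda\in\operatorname{int}C^*$ and a basis $b_0,\dots,b_{l-2}$ of $\lambda^\perp$. There is $\theta_0>0$ such that, for $|\theta|\le\theta_0$, the span of $b_0-\theta e,b_1,\dots,b_{l-2}$ meets $C$ only at $0$. Suppose that real functions $g,h$, a convex set $K_0$, a subset $A\subseteq K_0$ and a constant $B>0$ satisfy

$$|h'(y;x-y)|\le B\,|g'(y;x-y)|,\qquad\forall x\in A,\ y\in K_0.\tag{6}$$

On $K=K_0\times[-1,1]^{l-2}$ put

$$f(y,s)=g(y)b_0+\sum_{j=1}^{l-2}s_jb_j-\frac{\theta_0}B\,h(y)e .$$

By (6), every $(x,s)$ with $x\in A$ is a strong Minty solution on the whole of $K$. On the other hand, $f(y,s)-f(x,s)\in-\operatorname{int}C$ whenever $g(y)=g(x)$ and $h(y)>h(x)$.

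*Example 1 (the bound is attained by cubic polynomials).* Let $K_0=[-1,1]^2$, $A=\{0\}$ and $y=(p,z)$. Put

$$g=p-z^2,\qquad h=4z^3-3pz .$$

Then $g'(y)y=p-2z^2$ and $h'(y)y=-6z(p-2z^2)$, so (6) holds. On the curve $p=z^2$ we have $g=0$ and $h=z^3$. Hence no point $(0,s)$ is locally weakly efficient. The values of these points form a set of dimension $l-2$.

*Example 2 (tameness cannot be replaced by $C^\infty$ smoothness).* Let $P\subset(-1,1)$ be compact, nowhere dense and of positive measure. Let $\omega\ge0$ be a $C^\infty$ function on $\mathbb R$ whose zero set is $P$. Take $K_0=[-1,1]^2$, $A=P\times\{0\}$ and

$$g=p-z^2,\qquad h=\int_{p-2z^2}^{p-z^2}\omega(t)\,dt .$$

For $x=(\alpha,0)\in A$ put $m=g'(y)(y-x)=p-\alpha-2z^2$. Then

$$h'(y)(y-x)=\omega(p-z^2)\,m-\omega(\alpha+m)\,(m-2z^2).$$

Since $\omega(\alpha)=0$, we have $\omega(\alpha+m)=O(|m|)$ uniformly, and (6) follows. On the curve $p=\alpha+z^2$, $z\ne0$, we have $g=\alpha$ and $h>0$. So the exceptional values contain a subset of the hyperplane $\lambda^\perp$ of positive $(l-1)$-dimensional measure.

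*Example 3 (the Lipschitz condition cannot be replaced by continuity).* Let $K_0=[-1,1]^2$ and $A=\{(\alpha,-\alpha^2):|\alpha|<1\}$. Consider the continuous semialgebraic functions

$$h=\max\{z+p^2,0\},\qquad g=p+2\sqrt h .$$

Let $x=(\alpha,-\alpha^2)$. If $h(y)=0$, then $h$ vanishes on $[x,y]$, so both derivatives in (6) exist and (6) holds. If $h(y)>0$, put $d=p-\alpha$. Then

$$h'(y)(y-x)=h+d^2,\qquad g'(y)(y-x)=d+\frac{h+d^2}{\sqrt h}\ge\frac{h+d^2}{2\sqrt h}.$$

Thus (6) holds with $B=3$. The points with $p=\alpha-2t$ and $h=t^2$ satisfy $g=\alpha$ and tend to $x$ as $t\downarrow0$. So the exceptional values contain a set of dimension $l-1$.

*Example 4 (the conclusion cannot be made global).* Take $K_0=A=[-1,1]$, $g=p^2$ and $h=p^3$. Every point of $K$ is a strong Minty solution. For $p<0$, the point $(p,s)$ is strictly dominated by $(-p,s)$. The values of these points form a set of dimension $l-1$.

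## 3. Proper Efficiency

In [4], proper efficiency is derived from a further strengthening of the convexified inequality. For tame problems, the ordinary strong inequality already gives it locally, outside a thin set of values. The appropriate notion is that of Henig [12].

**Definition 3.** *A point $x\in K$ is locally properly efficient when there is a closed convex pointed cone $D$, with $C\setminus\{0\}\subseteq\operatorname{int}D$, such that $f(y)-f(x)\notin-D\setminus\{0\}$ for all $y\in K$ near $x$.*

**Proposition 2.** *If a strong Minty sheet is regular at $x^*$, then $x^*$ is locally properly efficient.*

*Proof.* Keep the notation of the proof of Theorem 1. We claim that the hyperplane $H=\gamma'(0)\mathbb R^{l-1}$ meets $C$ only at $0$.

Otherwise $\gamma'(0)a_0\in C\setminus\{0\}$ for some $a_0$ with $|a_0|\le\delta/2$. Since $G'(0;Ja)=a$, on $B_\delta$ we have

$$|G'(0;\varphi(a))-a|\le L|\varphi(a)-Ja|\le|a|/8 .$$

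Apply Brouwer's theorem to $a\mapsto a_0+a-G'(0;\varphi(a))$. It gives a point $v\in N$ with $G'(0;v)=a_0$. Now apply (2) to $y=tv$, divide by $t$ and let $t\downarrow0$. We obtain

$$f'(0;v)\in\gamma'(0)a_0+\mathbb R_+e\subseteq C\setminus\{0\}.$$

This contradicts the strong Minty condition for the point $v$, tested at $y=0$. The claim follows.

Write $H=\lambda^\perp$ with $\lambda^\top e=1$. The convex set $C\setminus\{0\}$ contains $e$ and misses $H$, so $\lambda$ is positive on it. Choose $\eta>0$ with $\lambda^\top c>2\eta|c|$ on $C\setminus\{0\}$, and put

$$D=\{q\in\mathbb R^l:\lambda^\top q\ge2\eta|q|\}.$$

We have $\lambda^\top\gamma(u)=o(|u|)$. So (2) gives, for $y\in K$ near $0$,

$$\lambda^\top f(y)\ge\lambda^\top\gamma(\pi f(y))\ge-\eta|f(y)| .$$

If also $f(y)\in-D$, then $2\eta|f(y)|\le\eta|f(y)|$, and hence $f(y)=0$. ■

**Theorem 3.** *Let $f$ be locally Lipschitz, and let $f$, $K$ and $C$ be definable. The values of the local strong Minty solutions which are not locally properly efficient form a set of dimension at most $l-2$.*

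*Proof.* The cone $D$ in Definition 3 can always be shrunk to the cone generated by a small closed neighbourhood of a fixed definable compact convex base of $C$. So the set of these solutions is definable. If its image had dimension at least $l-1$, Lemma 1 and Proposition 2 would give a contradiction. ■

*Remark 2.* Examples 1–4 involve strong solutions, so they also show that Theorem 3 is sharp. Henig's notion cannot be replaced by that of Hurwicz, used in [4], which requires the point to minimize a weighted sum. This is shown by Example 5 below.

## 4. Scalarization and Global Efficiency

In this section $K$ is compact and $f$ is $C^1$ near $K$. Fix $e\in\operatorname{int}C$ and put $\Lambda=\{\lambda\in C^*:\lambda^\top e=1\}$. For $w$ in the boundary $\operatorname{bd}C$, let

$$\Lambda_w=\{\lambda\in\Lambda:\lambda^\top w=0\},\qquad C_w=\{q:\lambda^\top q\ge0,\ \forall\lambda\in\Lambda_w\}.$$

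Thus $C_0=C$, and $C_w$ contains $C$ and $\pm w$. Definition 1 applies to $C_w$, although this cone need not be pointed. For $C=\mathbb R^l_+$, passing to $C_w$ means keeping a nonempty subfamily of the criteria.

Weakly efficient points are Stampacchia solutions. So are Minty solutions, as one sees by testing at $x+t(y-x)$ and letting $t\downarrow0$. We give a name to the converse of the latter implication, which is the conclusion of Minty's lemma.

**Definition 4.** *The function $f$ has the (strict) Minty property on $K$ when, for every $w\in\operatorname{bd}C$, each Stampacchia solution with respect to $C_w$ is a (strict) Minty solution with respect to $C_w$.*

The Minty property holds if $\lambda^\top f$ is pseudoconvex for every extreme point $\lambda$ of $\Lambda$. Indeed, for such $\lambda$, the inequality $\lambda^\top f'(y)(y-x)<0$ implies $\lambda^\top f'(x)(y-x)<0$, and each $\Lambda_w$ is a face of $\Lambda$. Example 5 shows that even the strict Minty property does not imply quasiconvexity.

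We use the scalarization of Pascoletti and Serafini [15]:

$$\sigma(q)=\min\{t:q\in te-C\}=\max_{\lambda\in\Lambda}\lambda^\top q,\qquad g_c(x)=\sigma(f(x)-c),\quad c\in\mathbb R^l .$$

A point $x$ is weakly efficient exactly when it minimizes $g_{f(x)}$ over $K$. Put

$$w=c+g_c(x)e-f(x)\in\operatorname{bd}C.\tag{7}$$

Then $g_c'(x;v)=\max_{\lambda\in\Lambda_w}\lambda^\top f'(x)v$. This is sublinear in $v$ and upper semicontinuous in $(x,v)$.

Call $x\in K$ *stationary* for $g_c$ when $g_c'(x;y-x)\ge0$ for all $y\in K$. Equivalently, $x$ is a Stampacchia solution with respect to $C_w$, with $w$ given by (7). The stationary points form a closed set. All level sets below are taken in $K$.

The next lemma is a standard deformation and mountain pass argument (compare [16]). We include a proof adapted to the constraint.

**Lemma 2.** *Suppose that every stationary point of $g=g_c$ is a local minimizer over $K$. Then every stationary point is a global minimizer, and $\{g\le b\}$ is contractible for each $b>\min_Kg$.*

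*Proof.* Let $X\subseteq K$ be a compact set without stationary points. We first construct a continuous map $T:K\to K$ such that $g\le g(y)$ on the segment $[y,T(y)]$ for every $y\in K$, and $g(T(y))<g(y)$ for $y\in X$.

By upper semicontinuity, $X$ is covered by finitely many open balls $B(x_j,r_j)$, with points $y_j\in K$, such that $g'(z;y_j-y)<0$ for $y,z\in K\cap B(x_j,2r_j)$. Take continuous functions $\theta_j\ge0$ supported in $B(x_j,r_j)$, whose sum is at most $1$ and is positive on $X$. Put $v(y)=\sum_j\theta_j(y)(y_j-y)$.

Choose $\tau\in(0,1]$ with $\tau\operatorname{diam}K<r_j$ for all $j$. By sublinearity, $g'(y+tv(y);v(y))\le0$ for $0\le t\le\tau$, with strict inequality if $y\in X$. So $T(y)=y+\tau v(y)$ is as required.

Now let $x_0$ be a global minimizer, and suppose that $x$ is stationary with $g(x)>g(x_0)$. A decreasing intersection of compact connected sets is connected. Hence there is a least $b$ such that $x$ and $x_0$ lie in the same component $Y$ of $\{g\le b\}$.

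Let $Z$ be the closed set of stationary points of value $b$. Near a point of $Z$ we have $g\ge b$. So nearby points of $\{g\le b\}$ are local minimizers and belong to $Z$. Thus $Z$ is also open in $\{g\le b\}$. Since $x_0\notin Z$, we get $Y\cap Z=\emptyset$, and in particular $g(x)<b$. Construct $T$ for $X=Y\cap\{g=b\}$. Then

$$T(Y)\cup[x,T(x)]\cup[x_0,T(x_0)]$$

is a compact connected subset of $\{g<b\}$. This contradicts the choice of $b$.

Finally, let $b>\min_Kg$ and construct $T$ for $X=\{g\ge b\}$. By compactness, some iterate $T^k$ maps $K$ into $\{g\le b\}$. On $\{g\le b\}$ this iterate is homotopic to the identity, and it factors through the contractible set $K$. Hence $\{g\le b\}$ is contractible. ■

We shall use two classical existence theorems on the compact convex set $K$.

- Every scalar Stampacchia inequality with a continuous operator has a solution [14].
- A map from $K$ to the nonempty compact subsets of $K$ has a fixed point if its graph is closed and its values are acyclic for rational Čech homology (Eilenberg and Montgomery [10]).

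**Theorem 4.** *Let $K$ be compact, let $f$ be $C^1$, and let $f$, $K$ and $C$ be definable. Assume that $f$ has the Minty property on $K$.*

i) *The values of the Minty solutions which are not weakly efficient form a set of dimension at most $l-2$.*

ii) *If $l=2$, then the Minty solutions, the Stampacchia solutions and the weakly efficient points coincide.*

iii) *If $f$ has the strict Minty property, these three sets coincide for every $l$.*

*Proof.* Let $S$ be the compact set of Stampacchia solutions. By assumption it is also the set of Minty solutions. Let $E\subseteq S$ be the set of weakly efficient points.

Apply Theorem 2 to $\tilde f(x,w)=f(x)+w$ on $K\times C$, and let $\mathcal E$ be the resulting set of exceptional values. Call $c\in\mathbb R^l$ *good* when $c\notin\mathcal E+\mathbb Re$. Since $\dim\mathcal E\le l-2$, the good points are dense. We claim that Lemma 2 applies to $g_c$ for every good $c$.

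Let $x$ be stationary for $g_c$, and let $w$ be given by (7). Then $x$ is a Minty solution with respect to $C_w$. If

$$f'(y)(x-y)+w-w'\in\operatorname{int}C$$

for some $(y,w')\in K\times C$, then $f'(y)(x-y)\in\operatorname{int}C_w$, which is excluded. So $(x,w)$ is a Minty solution for $\tilde f$. Its value $c+g_c(x)e$ is not in $\mathcal E$, and hence $(x,w)$ is locally weakly efficient.

For $y\in K$, the vector $w(y)=c+g_c(y)e-f(y)\in C$ depends continuously on $y$, and

$$\tilde f(y,w(y))-\tilde f(x,w)=\big(g_c(y)-g_c(x)\big)e .$$

Therefore $x$ is a local minimizer of $g_c$, as claimed.

i) Every $x\in S$ is stationary for $g_{f(x)}$. If $f(x)$ is good, Lemma 2 gives $x\in E$. So the definable set $Y=f(S\setminus E)$ satisfies $\pi(Y)\subseteq\pi(\mathcal E)$.

It remains to show that $\pi$ is finite-to-one on $Y$. An infinite fibre would contain a segment. By definable selection there would be a $C^1$ curve $x(t)$ in $S$ with $f(x(t))=c+te$. For small $s>0$ we would get

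$$f'(x(t))\big(x(t-s)-x(t)\big)=-se+o(s)\in-\operatorname{int}C,$$

contrary to $x(t)\in S$.

ii) The function $x\mapsto\min_Kg_{f(x)}$ is continuous and vanishes exactly on $E$. By i), it takes finitely many values on $S$. Hence $E$ and $S\setminus E$ are disjoint compact sets. Suppose that $x\in S\setminus E$.

For a nonzero $w\in\operatorname{bd}C$, the set $\Lambda_w$ is a single point $\lambda_0$. By the Minty property and the scalar Minty principle, every Stampacchia solution for $\lambda_0^\top f$ minimizes $\lambda_0^\top f$. So all these solutions lie in $E$.

For $\varepsilon>0$, let $\mu_\varepsilon(y)$ be the unique maximizer over $\Lambda$ of $\lambda^\top f'(y)(y-x)-\varepsilon^2|\lambda|^2$. It is continuous in $y$. Since $x$ is a Minty solution,

$$\mu_\varepsilon(y)^\top f'(y)(y-x)\ge-\kappa\varepsilon^2,\qquad\kappa=\max_{\lambda\in\Lambda}|\lambda|^2.\tag{8}$$

Take a continuous $\theta:K\to[0,1]$ equal to $0$ near $S\setminus E$ and to $1$ near $E$. Put $\lambda_\varepsilon=(1-\theta)\lambda_0+\theta\mu_\varepsilon$. There is $y_\varepsilon\in K$ with

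$$\lambda_\varepsilon(y_\varepsilon)^\top f'(y_\varepsilon)(y-y_\varepsilon)+\varepsilon\langle y_\varepsilon-x,y-y_\varepsilon\rangle\ge0,\quad\forall y\in K.\tag{9}$$

Along a sequence $\varepsilon\to0$, both $y_\varepsilon$ and $\lambda_\varepsilon(y_\varepsilon)$ converge. By (9), the limit $\bar y$ of $y_\varepsilon$ lies in $S$.

If $\bar y\in S\setminus E$, then eventually $\lambda_\varepsilon(y_\varepsilon)=\lambda_0$. So $\bar y$ is a Stampacchia solution for $\lambda_0^\top f$ and lies in $E$, a contradiction. If $\bar y\in E$, then eventually $\lambda_\varepsilon(y_\varepsilon)=\mu_\varepsilon(y_\varepsilon)$. Taking $y=x$ in (9) and using (8), we get $|y_\varepsilon-x|^2\le\kappa\varepsilon$. So $\bar y=x\notin E$, again a contradiction.

iii) Let $E_c$ be the set of minimizers of $g_c$ over $K$. We first show that $E_c$ is acyclic for every $c$, good or not.

Put $\bar c=c+(\min_Kg_c)e$. Choose good points $c_j\to\bar c$ so close to $\bar c+2^{-j}e$ that $c_j-c_{j+1}$ and $c_j-\bar c$ lie in $\operatorname{int}C$. Then $\min_Kg_{c_j}<0$. By Lemma 2, the compact sets

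$$\{g_{c_j}\le0\}=\{x\in K:f(x)\in c_j-C\}$$

are contractible. They decrease to $E_c$, so $E_c$ is acyclic by the continuity of Čech homology.

Now let $x\in S$, and put $c(y)=f(y)-f'(x)(y-x)$. The map $y\mapsto E_{c(y)}$ has closed graph, so it has a fixed point $y$. Put $a=f'(x)(y-x)$ and $t=\sigma(a)$. Since $x\in S$, we have $t\ge0$.

The point $y$ is stationary for $g_{c(y)}$, and the corresponding vector (7) is $w=te-a$. Hence $y$ is a strict Minty solution with respect to $C_w$. But

$$f'(x)(y-x)=te-w\in C_w .$$

Strictness forces $y=x$. So $x$ minimizes $g_{f(x)}$, that is, $x\in E$. ■

*Remark 3.* We do not know whether the exceptional set in i) can be nonempty when $l\ge3$. Theorem 4 requires tameness and compactness, so it does not contain the results of [6, 18].

For the Pareto order, the hypothesis can be checked by exhibiting Minty solutions alone. The simplex structure below is the one familiar from convex problems since Smale [17]. Let $\Delta$ be the unit simplex of $\mathbb R^l$.

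**Corollary 2.** *Let $C=\mathbb R^l_+$, let $K$ be compact and definable, and let $f$ be $C^1$ and definable. Suppose that a continuous map $\psi:\Delta\to K$ satisfies*

$$\max_{i:\,s_i>0}\langle f_i'(y),y-\psi(s)\rangle>0,\qquad\forall s\in\Delta,\ y\in K\setminus\{\psi(s)\}.\tag{10}$$

*Then $\psi(\Delta)$ is exactly the set of weakly efficient points.*

*Proof.* Let $x$ be a Stampacchia solution for a nonempty subfamily $(f_i)_{i\in I}$, and let $\Delta_I$ be the corresponding face. Suppose that $x\notin\psi(\Delta_I)$. Consider the relatively open sets

$$O_i=\{s\in\Delta_I:\langle f_i'(x),x-\psi(s)\rangle>0\},\qquad i\in I.$$

By (10), each $s\in\Delta_I$ lies in some $O_i$ with $s_i>0$. By the Knaster–Kuratowski–Mazurkiewicz lemma for open sets, the $O_i$ have a common point. This contradicts the Stampacchia condition.

So $x\in\psi(\Delta_I)$, and by (10) $x$ is a strict Minty solution for the subfamily. Thus $f$ has the strict Minty property. Taking all criteria shows that the set of Stampacchia solutions is $\psi(\Delta)$. Theorem 4 iii) applies. ■

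For $l=1$, Corollary 2 is the scalar statement that a strict Minty solution is the unique minimizer.

*Example 5.* Let $C=\mathbb R^2_+$, $K=[0,1]\times[-1,1]^2$ and $q(z)=z_1^4-z_1^2z_2^2+z_2^4$. Put

$$f(p,z)=\big(p+q(z),\ -p-p^2+q(z)\big),\qquad\psi(s)=(s_2,0,0).$$

With $y=(p,z)$ and $d=p-s_2$ we have

$$f'(y)(y-\psi(s))=\big(d+4q(z),\ -(1+2p)d+4q(z)\big).$$

Since $q(z)>0$ for $z\ne0$, condition (10) holds. So the Minty solutions and the weakly efficient points both form the segment $[0,1]\times\{0\}$.

No function $\lambda^\top f$ with $\lambda\in C^*\setminus\{0\}$ is quasiconvex, because $q(1,\pm1/\sqrt2)<q(1,0)$. Hence the pseudoconvex principles do not apply. Moreover, each such function is strictly concave or strictly increasing on the segment. So no interior point of the segment minimizes a weighted sum, even locally. By [4, Lemma 1], none of these points solves the convexified inequality.

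## References

1. Q. H. Ansari and G. M. Lee, Nonsmooth vector optimization problems and Minty vector variational inequalities, *J. Optim. Theory Appl.* **145** (2010) 1–16.
2. J. Bolte, A. Daniilidis, A. Lewis, and M. Shiota, Clarke subgradients of stratifiable functions, *SIAM J. Optim.* **18** (2007) 556–572; arXiv:math/0601530.
3. F. H. Clarke, *Optimization and Nonsmooth Analysis*, Wiley, New York, 1983.
4. G. P. Crespi, I. Ginchev, and M. Rocca, Minty vector variational inequality, efficiency and proper efficiency, *Vietnam J. Math.* **32** (2004) 95–107.
5. G. P. Crespi, I. Ginchev, and M. Rocca, A note on Minty type vector variational inequalities, *RAIRO Oper. Res.* **39** (2005) 253–273.
6. G. P. Crespi, I. Ginchev, and M. Rocca, Some remarks on the Minty vector variational principle, *J. Math. Anal. Appl.* **345** (2008) 165–175.
7. G. P. Crespi, M. Rocca, and C. Schrage, Variational inequalities characterizing weak minimality in set optimization, arXiv:1407.4292.
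8. L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, Cambridge, 1998.
9. D. Drusvyatskiy, A. D. Ioffe, and A. S. Lewis, Generic minimizing behavior in semi-algebraic optimization, arXiv:1504.07694.
10. S. Eilenberg and D. Montgomery, Fixed point theorems for multi-valued transformations, *Amer. J. Math.* **68** (1946) 214–222.
11. F. Giannessi, On Minty variational principle, in: *New Trends in Mathematical Programming*, Kluwer, Boston, 1998, pp. 93–99.
12. M. I. Henig, Proper efficiency with respect to cones, *J. Optim. Theory Appl.* **36** (1982) 387–407.
13. A. D. Ioffe, A Sard theorem for tame set-valued mappings, arXiv:math/0607697.
14. D. Kinderlehrer and G. Stampacchia, *An Introduction to Variational Inequalities and Their Applications*, Academic Press, New York, 1980.
15. A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, *J. Optim. Theory Appl.* **42** (1984) 499–524.
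16. P. Pucci and J. Serrin, Extensions of the mountain pass theorem, *J. Funct. Anal.* **59** (1984) 185–210.
17. S. Smale, Global analysis and economics I: Pareto optimum and a generalization of Morse theory, in: *Dynamical Systems*, Academic Press, New York, 1973, pp. 531–544.
18. X. M. Yang, X. Q. Yang, and K. L. Teo, Some remarks on the Minty vector variational inequality, *J. Optim. Theory Appl.* **121** (2004) 193–201.
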